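# Monte Carlo integration with fixed relative precision in Banach spaces: the price of dependence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the computation of an integral $\theta$ with values in a Banach space, from bounded samples whose conditional expectation given the past equals $\theta$. For scalar integrals, Gajek, Niemiro and Pokarowski showed that such martingale-type samples are as good as independent ones in the worst case.

We prove that for vector integrals the price of dependence can be infinite. We construct a reflexive space of type 2, in which independent samples give the error $O(n^{-1/2})$, and one martingale-type input on which every $(\varepsilon,\alpha)$-approximation has infinite expected cost. Failure of martingale inequalities does not explain this. In a certain nonreflexive space, where all weighted averages fail, we give a nonlinear algorithm of bounded cost. With adaptive stopping, an $(\varepsilon,\alpha)$-approximation exists in every separable space.

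For a choice among $K$ convex hypotheses, dependence multiplies the complexity by $O(\ln\ln K)$, and this order is attained. In dimension $d$ the factor can be of order $\ln d/\ln\ln d$.

*Keywords:* $(\varepsilon,\alpha)$-approximation; Worst case complexity; Martingale differences; Rademacher type; Sequential methods

## 0. Introduction

Monte Carlo methods are often used to compute an integral

$$\theta=\int f\,d\pi, \tag{0.1}$$

where $f$ takes values in a Banach space $E$. Distribution functions and integrals depending on a parameter are typical examples. An estimator $\hat\theta$, based on an adaptively chosen number $N$ of samples, is an $(\varepsilon,\alpha)$-*approximation* if

$$\mathbb P(\|\hat\theta-\theta\|\le\varepsilon\|\theta\|)\ge1-\alpha \tag{0.2}$$

for all admissible inputs. A sampling scheme which learns from its own history does not produce independent samples. It usually retains only the property

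$$\mathbb E(X_n\mid\mathcal F_{n-1})=\theta. \tag{0.3}$$

For samples in $[0,1]$, Gajek, Niemiro and Pokarowski [7], building on Dagum et al. [6], gave an algorithm which needs only (0.3). Its cost asymptotically matches their lower bound for independent samples. We ask whether independence can be dropped in general.

For independent samples, the complexity of (0.1) is governed by the *Rademacher type* of $E$; see Heinrich and Hinrichs [8]. Under (0.3), the sample average converges uniformly over bounded inputs exactly when $E$ is *superreflexive* [14]. These conditions differ, by an example of James [10]. The robust estimators of [17] work under (0.3) in smooth spaces, which are superreflexive. In learning theory, the laws of large numbers in [1,16] characterize the convergence of empirical averages for dependent data.

The negative results among these concern one estimator, the average. They leave open what an arbitrary algorithm can do under (0.3). There are two natural guesses: that the answer is governed by type, or that it is governed by superreflexivity. We show that *both are false*.

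The main result is a *lower bound*, Theorem 3.3. There is a separable reflexive space of type 2 with the following property. For every $\varepsilon<1$ there is a single bounded input satisfying (0.3) on which

$$\mathbb EN=\infty$$

for every $(\varepsilon,\alpha)$-approximation with $\alpha<1/2$. In the same space the average of independent samples has error $O(n^{-1/2})$. The proof constructs samples which reveal most of the remaining information about $\theta$ at each step, and yet leave many well separated candidates.

There are two *upper bounds*. Theorem 3.2 shows that an $(\varepsilon,\alpha)$-approximation which stops almost surely exists in every separable Banach space. Theorem 4.2 gives an algorithm of bounded cost in a nonreflexive space, where no estimator in the linear span of the samples works. Consequently

$$\text{superreflexivity}\ \Longrightarrow\ \text{bounded cost under (0.3)}\ \Longrightarrow\ \text{nontrivial type},$$

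and neither implication can be reversed (Corollary 4.3).

Finally, we quantify the price of dependence. For two convex hypotheses, an adaptively varying sampling law does not change the error exponents; see Brandão et al. [4]. For $K$ hypotheses a union bound loses a factor $\ln K$. Theorems 5.1 and 5.2 show that the true worst case factor has order $\ln\ln K$. Theorem 5.3 gives a $d$-dimensional version of the main lower bound.

Our spaces are variants of those of Pisier and Xu [15], and Theorem 2.2 is a form of their type estimate. We prove it because we need a vector-valued version with uniform constants. Points and thin rectangles of the kind used in Section 3 occur in range searching and incidence geometry [2,5]. To our knowledge, their use to defeat all estimators is new.

Section 1 contains the definitions and Section 2 the inequalities. The main theorem is proved in Section 3. Section 4 treats the nonreflexive space, and Section 5 the quantitative problem. Standard results are recalled in the Appendix.

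## 1. Preliminaries and definitions

All Banach spaces are real and separable. The letters $C,c$ denote positive absolute constants unless indicated otherwise.

**Assumption 1.1.** For a filtration $(\mathcal F_n)$ and some $\theta\in E$, each $X_n$ is $\mathcal F_n$-measurable, $\|X_n\|\le1$, and (0.3) holds.

We call such a sequence an *input with mean* $\theta$. Given its first terms, the rest of an input is again an input with the same mean.

**Definition 1.2.** An algorithm consists of a stopping rule $N$ for the observed sequence and an estimator $\hat\theta(X_1,\dots,X_N)$. It may use independent randomization. It is an $(\varepsilon,\alpha)$-*approximation* if $N<\infty$ a.s. and (0.2) holds for every input with $\theta\ne0$.

**Definition 1.3.** The space $E$ *admits bounded cost* if for all $\varepsilon,\alpha\in(0,1)$ there is an $(\varepsilon,\alpha)$-approximation such that, for each $\rho>0$, the supremum of $\mathbb EN$ over inputs with $\|\theta\|\ge\rho$ is finite.

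Let $r_1,r_2,\dots$ be independent random signs. The space has *type 2* with constant $T$ if

$$\mathbb E\Big\|\sum_i r_ix_i\Big\|^2\le T^2\sum_i\|x_i\|^2$$

for all finite sequences. This property passes to subspaces, quotients and $\ell_2$-sums without increasing $T$. By symmetrization, the average of an i.i.d. input then satisfies $\mathbb E\|\bar X_n-\theta\|^2\le4T^2/n$.

The following reduction is standard; compare [13].

**Lemma 1.4.** *Suppose that for all $\delta,\beta\in(0,1)$ some algorithm stops a.s. and satisfies $\mathbb P(\|\hat\theta-\theta\|>\delta)\le\beta$ on every input. Then $(\varepsilon,\alpha)$-approximations exist. If these algorithms use a fixed number of samples, polynomial in $1/(\delta\beta)$, then $E$ admits bounded cost.*

**Proof.** Run the algorithms on consecutive segments of the input, with $\delta_j=2^{-j}$ and $\beta_j=\alpha2^{-j}$, $j\ge1$. Return the first estimate with $\|\hat\theta_j\|\ge(1+1/\varepsilon)\delta_j$. If no stage fails, then $\delta_j\le\varepsilon\|\theta\|$ at that time. This gives (0.2).

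Once $(2+1/\varepsilon)\delta_j\le\|\theta\|$, the procedure continues only after a failure. The probability of $i$ such failures in succession is at most $2^{-i(i+1)/2}$. Both assertions follow. □

Our lower bounds use the following notion. A *decoy of length $n$ and gap $g$* consists of an input with mean $0$ and finitely many inputs with means of norm at least $g$. We require that the law of $(X_1,\dots,X_n)$ under the first input be within total variation distance $1/n$ of its average law under the others.

**Lemma 1.5.** *Suppose that $E$ has decoys of every length $n\ge2$ with a common gap $g>0$. Let $0<\varepsilon<1$ and $0<\|\theta\|\le g(1-\varepsilon)/5$, and let $\varphi\ge0$ be nondecreasing and unbounded. Then there is an input with mean $\theta$ on which every $(\varepsilon,\alpha)$-approximation with $\alpha<1/2$ has $\mathbb E\varphi(N)=\infty$.*

**Proof.** In the decoy of length $n$, replace $X_i$ by $\theta+X_i/2$. The first input, with law $\mathbb P_0$, now has mean $\theta$. Each other mean $\theta'$ satisfies $s=\|\theta'-\theta\|\ge g/2$. Hence

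$$\varepsilon\|\theta\|+\varepsilon\|\theta'\|\le2\varepsilon\|\theta\|+\varepsilon s<s.$$

The event $A=\{N\le n,\ \|\hat\theta-\theta\|\le\varepsilon\|\theta\|\}$ therefore has probability at most $\alpha$ under each of the other inputs. Thus $\mathbb P_0(A)\le\alpha+1/n$, and

$$\mathbb P_0(N>n)\ge1-2\alpha-1/n.$$

Choose $n_i\to\infty$ with $\varphi(n_i)\ge2^i$. With probability $2^{-i}$, use the input $\mathbb P_0$ of length $n_i$. This mixture is an input with mean $\theta$, and $\mathbb E\varphi(N)=\infty$. □

## 2. Inequalities for functions with few large increments

Let $B$ be a Banach space. Consider functions $x:\{0,\dots,L\}\to B$ with $x(0)=0$. For $J=[s,t]$ put $\Delta_Jx=x(t)-x(s)$. A *cut* is a gap between two consecutive integers. Intervals are *nonoverlapping* if they contain no common cut.

Let $\nu(x,a)$ be the largest number of nonoverlapping intervals with $\|\Delta_Jx\|>a$. Put $a_j=2^{-j}$ for $j\in\mathbb Z$, and

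$$S(x)=\sum_{j\in\mathbb Z}a_j^3\,\nu(x,a_j).$$

Let $W_L(B)$ be the space of these functions whose unit ball is the closed convex hull of $\{S\le1\}$. We write $W_L=W_L(\mathbb R)$.

We have $S(2x)=8S(x)$ and $\|x\|_\infty\le2S(x)^{1/3}$. Therefore

$$\|x\|\le2S(x)^{1/3},\qquad\|x\|_\infty\le2\|x\|. \tag{2.1}$$

If $x$ has at most $m$ jumps and $\|x\|_\infty\le1$, then $S(x)\le8m/7$. Thus any $x$ with at most $m$ jumps satisfies

$$\|x\|\le3m^{1/3}\|x\|_\infty. \tag{2.2}$$

A *system* $\mathcal J=(\mathcal J_j)_{j\in\mathbb Z}$ has a family of nonoverlapping intervals at each level $j$. Define its weight and an associated seminorm by

$$w(\mathcal J)=\sum_ja_j^3|\mathcal J_j|,\qquad q_{\mathcal J}(x)^2=\sum_ja_j\sum_{J\in\mathcal J_j}\|\Delta_Jx\|^2.$$

**Lemma 2.1.** *If $\|x\|\le1$, then for every system*

$$q_{\mathcal J}(x)^2\le\tfrac14w(\mathcal J)+16, \tag{2.3}$$

*and $S(x)\le22$. If $\|x_i\|\le1$ and $\sum c_i^2=1$, then the $\ell_2(B)$-valued function $X=(c_ix_i)_i$ also satisfies $S(X)\le22$.*

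**Proof.** Classify the increments larger than $a_j/2$ by the condition $a_i<\|\Delta_Jx\|\le2a_i$. This gives

$$\sum_{J\in\mathcal J_j}\|\Delta_Jx\|^2\le\tfrac14a_j^2|\mathcal J_j|+4\sum_{i\le j+1}a_i^2\nu(x,a_i).$$

Multiply by $a_j$ and sum, using $\sum_{j\ge i-1}a_j=4a_i$. We obtain $q_{\mathcal J}(x)^2\le w(\mathcal J)/4+16S(x)$. Inequality (2.3) follows by convexity. It also holds for $X$, since $q_{\mathcal J}(X)^2=\sum c_i^2q_{\mathcal J}(x_i)^2$.

Now let $\mathcal J_j$ attain $\nu(X,a_j)$. Then

$$S(X)=w(\mathcal J)\le q_{\mathcal J}(X)^2\le S(X)/4+16.$$

Hence $S(X)\le22$. A single function is a special case. □

We shall use the *greedy partition* of $x$ at amplitude $a$. Starting from the left, take maximal blocks on which the oscillation of $x$ is at most $a$. For each block $[u,v]$ other than the last, let $s\in[u,v]$ be the largest point with $\|x(v+1)-x(s)\|>a$. Call $[s,v+1]$ a *witness*. The witnesses are nonoverlapping, so the partition has at most $\nu(x,a)$ cuts. Moreover,

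$$x\text{ has oscillation at most }2a\text{ on every interval containing no witness.} \tag{2.4}$$

Indeed, such an interval meets at most two blocks. If it meets two, all its values are within $a$ of the value at the first point of the second block.

**Theorem 2.2.** *If $B$ has type 2 with constant $T$, then $W_L(B)$ has type 2 with constant $CT$, for every $L$.*

**Proof.** Take $x_i,c_i,X$ as in Lemma 2.1 and put $Y=\sum r_ic_ix_i$. It suffices to show that $\mathbb E\|Y\|^3\le CT^3$. By Kahane's inequality, with $T_1=CT$,

$$(\mathbb E\|\Delta_JY\|^8)^{1/8}\le T_1\|\Delta_JX\|. \tag{2.5}$$

Let $\Pi_j$ be the common refinement of the greedy partitions of $X$ at the amplitudes $a_i$, $i\le j$. If it has $n_j$ cuts, then

$$\sum_ja_j^3n_j\le\tfrac87S(X)\le26.$$

Let $Y_j(t)$ be the value of $Y$ at the left end of the cell of $\Pi_j$ containing $t$. For large $j$ we have $Y_j=Y$. The difference $Y_j-Y_{j-1}$ is constant on each cell of $\Pi_j$ and vanishes on the first cell. By (2.5), its values have $L^8$-norm at most $2T_1a_j$.

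Fix $l$. For $j>l$, call a cell of $\Pi_j$ *bad* if

$$\|Y_j-Y_{j-1}\|>T_1a_l2^{-(j-l)/2}$$

on it. This has probability at most $2^{8-4(j-l)}$.

Refine $\Pi_l$ by cutting at both ends of every bad cell. Two points of a resulting block lie, for each $j>l$, either in the same cell of $\Pi_j$ or in two cells which are not bad. The oscillation of $Y$ on the block is therefore at most

$$2T_1a_l\sum_{i\ge1}2^{-i/2}\le5T_1a_l.$$

Every interval with a larger increment contains a cut of the refined partition. Consequently

$$\mathbb E\,\nu\Big(\frac Y{5T_1},a_l\Big)\le n_l+2^9\sum_{j>l}2^{-4(j-l)}n_j.$$

Multiplying by $a_l^3$ and summing gives $\mathbb ES(Y/5T_1)\le513\cdot26$. Now apply (2.1). □

## 3. $(\varepsilon,\alpha)$-approximation

### 3.1. The upper bound

A short pilot run locates $\theta$ near a finite-dimensional subspace. The device of taking the largest observed index is familiar in learning theory; compare [3].

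**Lemma 3.1.** *Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union. Put $m=\lceil2\delta^{-1}\ln\beta^{-1}\rceil$ and*

$$L=\min\{l:\operatorname{dist}(X_i,E_l)\le\delta/2\text{ for all }i\le m\}.$$

*Then $\mathbb P(\operatorname{dist}(\theta,E_L)>\delta)\le\beta$.*

**Proof.** Let $l$ be the largest index with $\operatorname{dist}(\theta,E_l)>\delta$. If there is none, the assertion is trivial. Distance to $E_l$ is convex and at most $1$ on the unit ball. By (0.3) and Jensen's inequality,

$$\mathbb P(\operatorname{dist}(X_i,E_l)>\delta/2\mid\mathcal F_{i-1})\ge\delta/2.$$

Thus $\mathbb P(L\le l)\le(1-\delta/2)^m\le\beta$. □

**Theorem 3.2.** *In every separable Banach space, an $(\varepsilon,\alpha)$-approximation exists for all $\varepsilon,\alpha\in(0,1)$.*

**Proof.** Run the pilot and take a finite $\delta$-net $\Gamma$ of the ball of radius $2$ in $E_L$. With probability at least $1-\beta$, some $y^*\in\Gamma$ is within $2\delta$ of $\theta$.

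We finish by minimum distance estimation [18]. Let $F$ contain one norming functional for each nonzero difference of points of $\Gamma$. Average $\lceil2\delta^{-2}\ln(2|F|/\beta)\rceil$ further samples to obtain $\bar X$. By Hoeffding's inequality, $\max_{f\in F}|f(\bar X-\theta)|\le\delta$ with conditional probability at least $1-\beta$.

Let $\hat\theta\in\Gamma$ minimize $\max_{f\in F}|f(\hat\theta-\bar X)|$. On the two good events this minimum is at most $3\delta$. Hence $\|\hat\theta-y^*\|\le6\delta$ and $\|\hat\theta-\theta\|\le8\delta$. Apply Lemma 1.4. □

### 3.2. The lower bound

**Theorem 3.3.** *There is a separable reflexive Banach space $E$ of type 2 which has decoys of every length $n\ge2$ with gap $1/100$.*

*Consequently, let $0<\varepsilon<1$ and $0<\|\theta\|\le(1-\varepsilon)/500$, and let $\varphi\ge0$ be nondecreasing and unbounded. There is an input with mean $\theta$ on which every $(\varepsilon,\alpha)$-approximation with $\alpha<1/2$ satisfies*

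$$\mathbb E\varphi(N)=\infty.$$

We construct a finite-dimensional space $V_n$ for each $n\ge2$. Put

$$k=n^6,\qquad p=k^{-1/3}=n^{-2},\qquad M=k^n,\qquad \Omega=\{0,1\}^M.$$

Split $\{1,\dots,M\}$ into $k$ equal intervals, split each of these likewise, and continue for $n$ generations. For an interval $I$ of this tree and $t\in\Omega$, define the *cylinder*

$$R(I,t)=\{t'\in\Omega:t'_i=t_i\text{ for all }i\notin I\}.$$

We also count singletons as cylinders, and write $e_t=\mathbf 1_{\{t\}}$.

**Lemma 3.4.** *There is a norm on $V_n=\mathbb R^\Omega$ with type 2 constant bounded independently of $n$, such that*

$$|x(t)|\le60\|x\|,\qquad\|\mathbf 1_U\|\le m^{2/3} \tag{3.1}$$

*for all $x$ and $t$, and for every union $U$ of $m$ cylinders.*

**Proof.** Let $L=2^M$. Let $u(t),v(t)\in\{1,\dots,L\}$ be the lexicographic ranks of the word $t$, read from the left and from the right, respectively. The points $(u(t),v(t))$ form a Hammersley set. A cylinder prescribes a prefix and a suffix, so it is the trace on this set of an axis-parallel rectangle.

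Regard the elements of $Z=W_L(W_L)$ as functions of two variables, and define

$$\|x\|=\tfrac1{15}\inf\{\|z\|_Z:z(u(t),v(t))=x(t)\text{ for all }t\}.$$

By Theorem 2.2, applied twice, $Z$ and its quotient $V_n$ have bounded type 2 constants. Two applications of (2.1) give the first inequality in (3.1).

The indicator of a union of $m$ rectangles has at most $2m$ jumps in each section. As a $W_L$-valued function it also has at most $2m$ jumps. By (2.2), its norm in $Z$ is at most $9(2m)^{2/3}\le15m^{2/3}$. □

**Proof of Theorem 3.3.** Let $I_1,\dots,I_k$ be the children of a tree interval $I$. Any two of the cylinders $R(I_j,t)$ intersect exactly in $\{t\}$. Writing $U(I,t)$ for their union, we have

$$\sum_{j=1}^k\mathbf 1_{R(I_j,t)}=(k-1)e_t+\mathbf 1_{U(I,t)}. \tag{3.2}$$

*Inputs with nonzero mean.* Fix $t\in\Omega$ and start with $I=\{1,\dots,M\}$. Each of the first $n$ samples is generated as follows.

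- With probability $1-p$, choose a child $I_j$ uniformly, output $\mathbf 1_{R(I_j,t)}$, and replace $I$ by $I_j$.
- With probability $p$, output the correction $-\dfrac{1-p}{pk}\mathbf 1_{U(I,t)}$.

After a correction, or after $n$ steps, always output

$$\theta_t=\gamma e_t,\qquad\gamma=(1-p)(1-1/k)>0.7.$$

By (3.1), the correction has norm at most $k^{2/3}/(pk)=1$, and the other outputs also lie in the unit ball. By (3.2), every sample has conditional expectation exactly $\theta_t$. Finally, $\|\theta_t\|\ge\gamma/60>1/100$.

*The input with mean zero.* Its state is a cylinder $R$ with free interval $I$. Initially $R=\Omega$. Choose $t'\in R$ and a child $I_j$ uniformly and independently, and put $R'=R(I_j,t')$. Then

$$\mathbb E\mathbf 1_{R'}=\rho\mathbf 1_R,\qquad\rho=2^{-|I|(1-1/k)}\le2^{1-k}\le p.$$

With probability $1-p$, output $\mathbf 1_{R'}$ and replace $R$ by $R'$. With probability $p$, output the correction $-(1-p)\rho p^{-1}\mathbf 1_R$. After a correction, or after $n$ steps, always output zero. All outputs lie in the unit ball, and all conditional expectations vanish.

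*Comparison.* Choose $t$ uniformly in the first construction. As long as no correction has occurred, $t$ is conditionally uniform on the last observed cylinder. The next cylinder therefore has the same conditional law as in the second construction. The two sequences can be coupled to agree until the first correction. The total variation distance between their first $n$ terms is at most $np=1/n$.

Thus $V_n$ has a decoy of length $n$ and gap $1/100$. Let $E$ be the $\ell_2$-sum of the spaces $V_n$, $n\ge2$. It is separable, reflexive and of type 2. Lemma 1.5 completes the proof. □

**Remark 3.5.** The theorem concerns algorithms which rely on Assumption 1.1 alone. A particular sampling scheme may offer more. For pure adaptive importance sampling with $\|X_n\|\le1$, output $X_n/\|X_n\|$ with probability $\|X_n\|$, and zero otherwise. The resulting sequence is i.i.d. with mean $\theta$. Theorem 3.3 shows that no conversion to i.i.d. samples at bounded cost exists for general inputs, such as those produced by arbitrary adaptive control variates.

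## 4. Bounded cost without reflexivity

Extend the functions in $W_L$ by their last value. The map $P_Lx=x(\min(\cdot,L))$ does not increase $S$. Hence the spaces $W_L$ are isometrically nested, and the $P_L$ are contractive projections.

Let $W$ be the completion of $\bigcup_LW_L$. By Theorem 2.2 it has type 2. It is not reflexive: the bounded vectors $\mathbf 1_{[1,i]}$ and the bounded functionals $x\mapsto x(j)$ have different iterated limits.

We first show that no weighted average works in $W$, even with data-dependent weights.

**Proposition 4.1.** *For every $n$ there is an input in $W$ such that, almost surely, $\operatorname{dist}(\theta,\operatorname{span}(X_1,\dots,X_n))\ge1/54$.*

**Proof.** Start with an interval of $2^n$ integers greater than $1$. At step $i\le n$, let $s$ be the first point of the right half of the current interval. Put

$$d_i=r_i(\mathbf 1_{[2,s)}-\mathbf 1_{[s,\infty)}),\qquad X_i=\tfrac19(\mathbf 1_{[1,\infty)}+d_i),$$

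and retain the half on which $d_i=1$. Put $d_i=0$ for $i>n$. By (2.2), this is an input with mean $\theta=\mathbf 1_{[1,\infty)}/9$.

Let $t$ be the point left after $n$ steps. The functional $x\mapsto2x(1)-x(t)$ has norm at most $6$. It vanishes on $X_1,\dots,X_n$ and equals $1/9$ at $\theta$. □

**Theorem 4.2.** *For all $L$ and $m$ there is an estimator based on $m+m^4$ samples such that, for every input in $W_L$,*

$$\mathbb E\|\hat\theta-\theta\|^3\le C/m. \tag{4.1}$$

*Consequently, $W$ admits bounded cost.*

The first $m$ samples determine a Hilbert seminorm. We average the remaining samples in that seminorm and then fit a function to the average.

**Proof.** Let $\Pi_j$ be the common refinement of the greedy partitions of $X_1,\dots,X_m$ at amplitude $a_j/2$. Let $\mathcal G_j$ consist of the intervals between consecutive left ends of its cells. By Lemma 2.1,

$$w(\mathcal G)\le8\cdot22\,m=176m.$$

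For $x\in W_L$, let $d_j(x)$ be the least number of cuts which must be added to $\Pi_j$ so that $x$ has oscillation at most $2a_j$ on each block. Let $\bar X$ be the average of the last $m^4$ samples. Define

$$D(x)=\sum_ja_j^3d_j(x),\qquad\Phi(x)=D(x)+\sqrt m\,q_{\mathcal G}(x-\bar X).$$

The function $\Phi$ is lower semicontinuous. Let $\hat\theta$ be a measurable minimizer on the compact unit ball.

*Step 1: $\mathbb ED(\theta)\le88/m$.* Consider the system of witnesses of $\theta$ at the amplitudes $a_j$. Its weight is at most $22$. Say that $X_i$ *hits* a witness of level $j$ if the witness contains a cut of the greedy partition of $X_i$ at amplitude $a_j/2$.

Let $\mathcal U^i$ be the system of witnesses not hit by $X_1,\dots,X_i$, and put $U_i=w(\mathcal U^i)$. Adding one cut in each remaining witness and using (2.4) gives $D(\theta)\le U_m$.

The system $\mathcal U^{i-1}$ is $\mathcal F_{i-1}$-measurable. By (0.3),

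$$U_{i-1}\le\mathbb E\Big(\sum_ja_j^2\sum_{J\in\mathcal U^{i-1}_j}|\Delta_JX_i|\ \Big|\ \mathcal F_{i-1}\Big).$$

The witnesses which $X_i$ misses contribute at most $U_{i-1}/2$ to the sum. Those which it hits form a system $\mathcal H$ of weight $U_{i-1}-U_i\le22$. By the Cauchy–Schwarz inequality and (2.3), they contribute at most

$$w(\mathcal H)^{1/2}q_{\mathcal H}(X_i)\le\sqrt{22(U_{i-1}-U_i)}.$$

Therefore $\mathbb E(U_{i-1}-U_i\mid\mathcal F_{i-1})\ge U_{i-1}^2/88$. The numbers $u_i=\mathbb EU_i$ satisfy $u_i\le u_{i-1}-u_{i-1}^2/88$, so $u_m\le88/m$.

*Step 2: $\mathbb E\Phi(\theta)\le96/m$.* Given $\mathcal F_m$, the Hilbert seminorm $q_{\mathcal G}$ is fixed. By (2.3), $q_{\mathcal G}(X_i)^2\le60m$. Orthogonality of martingale differences yields

$$\mathbb E\,q_{\mathcal G}(\bar X-\theta)^2\le60m^{-3}.$$

Together with Step 1 this proves the claim.

*Step 3: for $z=x-y$ we have $S(z/9)\le14(\Phi(x)+\Phi(y))$.* Fix $j$ and add to $\Pi_j$ the cuts defining $d_j(x)$ and $d_j(y)$. On each resulting block, $z$ has oscillation at most $4a_j$. Mark the added cuts, and also the boundary cuts of each cell containing an added cut. At most $3(d_j(x)+d_j(y))$ cuts are marked.

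Consider nonoverlapping intervals with $|\Delta_Jz|>9a_j$. If such an interval contains no marked cut, its ends lie in two distinct cells of $\Pi_j$ to which no cut was added. The values of $z$ at the left ends of these cells differ by more than $a_j$. Moving the ends to these left ends keeps the intervals nonoverlapping. Hence

$$\nu(z,9a_j)\le3(d_j(x)+d_j(y))+a_j^{-1}\sum_{J\in\mathcal G_j}|\Delta_Jz|.$$

Multiply by $a_j^3$, sum, and use the Cauchy–Schwarz inequality:

$$S(z/9)\le3(D(x)+D(y))+\sqrt{176m}\,q_{\mathcal G}(z).$$

This proves Step 3.

Since $\Phi(\hat\theta)\le\Phi(\theta)$, Steps 2 and 3 and (2.1) imply (4.1).

For an input in $W$, first apply Lemma 3.1 with $E_l=W_l$. With probability at least $1-\beta$ we have $\|\theta-P_L\theta\|\le2\delta$. Apply the above estimator to the subsequent samples $P_LX_i$, with $m=\lceil C/(\delta^3\beta)\rceil$. The error exceeds $3\delta$ with probability at most $2\beta$. Lemma 1.4 finishes the proof. □

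**Corollary 4.3.** *Every superreflexive space admits bounded cost. Every space which admits bounded cost has nontrivial type. Both converses fail, even among spaces of type 2.*

**Proof.** In a superreflexive space the sample average converges at a polynomial rate, by A.3, so Lemma 1.4 applies.

Suppose that $E$ has no nontrivial type. By A.3, for $d=n^3$ there are vectors $x_1,\dots,x_d$ in the unit ball with $\|\sum c_jx_j\|\ge\frac12\sum|c_j|$. Draw indices $j$ independently and uniformly. Output $x_j$ either with a fresh random sign, or with a sign $\sigma_j$ fixed in advance. The first input has mean zero, and the others have means of norm at least $1/2$. After averaging over $\sigma$, the laws agree until an index is repeated. This is a decoy of length $n$, so Lemma 1.5 excludes bounded cost.

The converses fail by Theorems 4.2 and 3.3. □

## 5. Finitely many alternatives

Let $\mathcal P_1,\dots,\mathcal P_K$ be closed convex sets of probability laws on a finite set, and let $K\ge16$. The task is to identify $\theta\in\{1,\dots,K\}$ with error probability at most $1/4$.

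Let $n_{\rm iid}$ be the least sample size which suffices when the samples are i.i.d. with a law in $\mathcal P_\theta$. Let $n_{\rm dep}$ be the least sample size which suffices when only each conditional law, given the past, is known to lie in $\mathcal P_\theta$. Condition (0.3) is of this form, since the laws with a prescribed mean form a convex set.

### 5.1. The upper bound

**Theorem 5.1.** *We have $n_{\rm dep}\le C\,n_{\rm iid}\ln\ln K$. The constant does not depend on the sample space.*

**Proof.** Put $\beta=1/100$. By majority voting, some rule $A$ has error at most $\beta$ with $m\le Cn_{\rm iid}$ independent samples.

Fix a prior on $\theta$ and a dependent input for each value of $\theta$. Write $X^n=(X_1,\dots,X_n)$, and let $H_n=H(\theta\mid X^n)$ be the conditional entropy. Given $(\theta,X^n)$, let $Y$ consist of $m$ independent draws from the conditional law of $X_{n+1}$, together with the random seed of $A$. These draws are used only in the analysis. Conditional independence gives

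$$I(\theta;Y\mid X^n)\le m\,I(\theta;X_{n+1}\mid X^n)=m(H_n-H_{n+1}). \tag{5.1}$$

The event $B=\{A(Y)\ne\theta\}$ has probability at most $\beta$ for *each* value of $(\theta,X^n)$. Outside $B$, the value of $\theta$ is determined by $Y$. On $B$, bound its conditional entropy by the cross-entropy with respect to the posterior $p(\cdot\mid X^n)$. With $h$ denoting binary entropy,

$$H(\theta\mid X^n,Y)\le h(\beta)+\mathbb E\big[-\mathbf 1_B\ln p(\theta\mid X^n)\big]\le h(\beta)+\beta H_n.$$

Combining this with (5.1) gives

$$H_{n+1}\le H_n-\frac{(1-\beta)H_n-h(\beta)}m,$$

and therefore

$$H_n\le\frac{h(\beta)}{1-\beta}+e^{-(1-\beta)n/m}\ln K.$$

The right-hand side is below $1/4$ for $n=\lceil Cm\ln\ln K\rceil$. The posterior mode then errs with probability

$$\mathbb E\big[1-\max_ip(i\mid X^n)\big]\le H_n<1/4.$$

By convexity, a mixture of inputs with the same $\theta$ is again such an input. We have thus bounded the Bayes risk for every finitely supported prior on inputs. There are finitely many deterministic rules based on $n$ samples, so the minimax theorem gives a randomized rule with worst case error at most $1/4$. □

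### 5.2. The lower bounds

**Theorem 5.2.** *For all integers $m\ge1$ and $r\ge2$ there is a problem with $K=2^{2^r}$ such that $n_{\rm iid}\le Cm$ and $n_{\rm dep}\ge mr/2$.*

**Proof.** Index the hypotheses by $t\in\{0,1\}^{2^r}$, and use the cylinders of Section 3.2 with the binary tree of intervals. Let $I$ have children $I_1,I_2$. The law $P_{I,t}$ gives each of $R(I_1,t)$ and $R(I_2,t)$ probability $1/(2m)$, and otherwise gives a blank. Let $\mathcal P_t$ be the convex hull of the laws $P_{I,t}$.

Two independent nonblank samples have disjoint free intervals with probability at least $1/2$. This holds whether their parent intervals are disjoint, equal or nested. Two such cylinders determine $t$. Hence $n_{\rm iid}\le Cm$.

For a dependent input, take $t$ uniform and start at the root. After each nonblank sample move to the observed child, unless that child is a leaf. After at most $r$ nonblank samples, $t$ is still uniform on at least two points. By Markov's inequality, the success probability with $n$ samples is at most $\frac12+\frac n{2mr}$. □

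For means, a similar loss occurs in a dimension much smaller than that of $V_n$.

**Theorem 5.3.** *Let $0<\kappa<1$. For every sufficiently large $d$ there is a normed space of dimension at most $d$ with the following properties.*

*(i) Every i.i.d. input satisfies $\mathbb E\|\bar X_m-\theta\|^2\le C_\kappa m^{-1+\kappa}$ for all $m$.*

*(ii) There is a decoy of length at least $c_\kappa\ln d/\ln\ln d$ whose means, including zero, are at mutual distances at least $c_\kappa$.*

**Proof.** We compress the decoy in $V_n$, keeping the notation of Section 3.2. Let $A$ be the set of all values taken by its inputs, so that $\ln|A|\le CM$. Let $\|\cdot\|_A$ be the norm whose unit ball is the absolutely convex hull of $A$.

Define a Euclidean norm by

$$|x|^2=\min\Big\{\sum_Rc_R^2:x=\sum_Rc_R\mathbf 1_R\Big\},$$

where $R$ ranges over the cylinders. A point lies in at most $2M$ cylinders. Hence $x(t)=\langle b_t,x\rangle$ with $|b_t|\le\sqrt{2M}\le M$. By (3.2), $|\mathbf 1_{U(I,t)}|\le k$, so every $v\in A$ has $|v|\le1/p\le M$.

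Put $j_0=\lceil2\kappa^{-1}\log_2M\rceil$ and $\eta=2^{-j_0}$. Apply A.4 to $A\cup\{b_t:t\in\Omega\}$ with accuracy $\eta/M^2$. We obtain a linear map $G$ into a Euclidean space of dimension

$$d_n\le C\eta^{-2}M^5\le\exp(C_\kappa n\ln n). \tag{5.2}$$

It satisfies $|Gv|,|Gb_t|\le2M$ for $v\in A$ and $t\in\Omega$. The functionals $h_t(x)=\langle Gb_t,Gx\rangle$ satisfy $|h_t(x)-x(t)|\le\eta\|x\|_A$.

The norm $\|x\|'=(\|x\|^2+|Gx|^2/M^2)^{1/2}$ has a bounded type 2 constant and is at most $3$ on $A$. Moreover,

$$|h_t(x)|\le\min\{60\|x\|'+\eta\|x\|_A,\ 2M^2\|x\|'\}. \tag{5.3}$$

Define an interpolation norm by

$$\|x\|_F^2=\inf\sum_{j\ge0}c_j^2,\qquad c_j=\max\{2^{-j}\|x_j\|_A,\ 2^{\kappa j}\|x_j\|'\},$$

where the infimum is over finite decompositions $x=\sum_jx_j$. Then $\|v\|_F\le3$ on $A$.

Take $x^1,\dots,x^m$ in its unit ball, with nearly optimal decompositions and corresponding numbers $c_{ij}$. Choose $l\ge0$ with $m\le4^l<4m$. Decompose $\sum_ir_ix^i$ by placing $\sum_ir_ix^i_j$ at index $j+l$. Use the triangle inequality for $\|\cdot\|_A$ and type 2 for $\|\cdot\|'$. This gives

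$$\mathbb E\Big\|\sum_ir_ix^i\Big\|_F^2\le(4^{-l}m+C4^{\kappa l})\sum_{i,j}c_{ij}^2\le Cm^{1+\kappa}. \tag{5.4}$$

Next, (5.3) shows that

$$|h_t(x_j)|\le\begin{cases}(60\cdot2^{-\kappa j}+2^{j-j_0})c_j,&j\le j_0,\\ 2\cdot2^{-\kappa(j-j_0)}c_j,&j>j_0.\end{cases}$$

Hence $|h_t(x)|\le C_\kappa\|x\|_F$.

Equip the range of $G$ with the quotient norm $\|y\|=\frac13\inf\{\|x\|_F:Gx=y\}$. Inequality (5.4) passes to this quotient, and symmetrization gives (i).

The image of the decoy lies in the unit ball, and linearity preserves (0.3). Each $h_t$ factors through $G$. We have $h_t(\theta_t)\ge\gamma-\eta$ and $|h_t(\theta_{t'})|\le\eta$ for $t'\ne t$. So the vectors $G\theta_t$ and zero are $c_\kappa$-separated. In view of (5.2), we may take $n$ of order $\ln d/\ln\ln d$. □

In this space a number of independent samples depending only on $\kappa$ identifies the mean among the candidates in (ii). Dependent samples require order $\ln d/\ln\ln d$.

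For the identification problem this is sharp up to the factor $\ln\ln d$. Indeed, a $c$-separated subset of a $d$-dimensional unit ball has at most $(1+2/c)^d$ points. Round each sample, without bias, to a random vertex of a polytope lying between the unit ball and its double. In any space satisfying (i), Theorem 5.1 then gives an algorithm with $O_{\kappa,c}(\ln d)$ samples.

Three questions remain open. We have no geometric description of the class of spaces in Corollary 4.3. We do not know whether the rate $n^{-1/12}$ in Theorem 4.2 can be improved to $n^{-1/2}$. Finally, we do not know whether the factor $\ln\ln d$ in Theorem 5.3 can be removed.

## Appendix. Auxiliary results

**A.1. The Hoeffding inequality** [9]. If $\xi_i\in[-1,1]$ are adapted and $\mathbb E(\xi_i\mid\mathcal F_{i-1})=\mu$, then $\mathbb P(|\bar\xi_n-\mu|>\delta)\le2e^{-n\delta^2/2}$.

**A.2. The Kahane inequality** [12, Chapter 4]. In every Banach space,

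$$\Big(\mathbb E\Big\|\sum r_ix_i\Big\|^8\Big)^{1/8}\le C\Big(\mathbb E\Big\|\sum r_ix_i\Big\|^2\Big)^{1/2}.$$

**A.3. Two theorems of Pisier.** If $E$ is superreflexive, there are $s>1$ and $C_E$ such that $\mathbb E\|\sum d_i\|^s\le C_E\sum\mathbb E\|d_i\|^s$ for all martingale differences in $E$ [14]. A space has no nontrivial Rademacher type if and only if it contains a $(1+\delta)$-isomorphic copy of $\ell_1^d$ for all $d$ and $\delta>0$; see [12, Chapter 9].

**A.4. The Johnson–Lindenstrauss lemma** [11]. Let $A$ be a finite subset of a Euclidean space and let $0<\tau<1$. There is a linear map $G$ into $\mathbb R^d$, with $d\le C\tau^{-2}\ln(2|A|)$, such that

$$|\langle Gx,Gy\rangle-\langle x,y\rangle|\le\tau|x||y|\qquad(x,y\in A).$$

This follows from the usual statement by polarization.
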